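\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}

\newtheorem{Lemma}{Lemma}
\newtheorem{Prop}{Proposition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Cor}{Corollary}
\newtheorem{Def}{Definition}

\newcommand{\C}{\mathbb{C}}
\newcommand{\Sp}{\mathcal{S}}
\newcommand{\Dd}{D_{\rm dist}}
\newcommand{\Dm}{D_{\rm mimo}}
\newcommand{\Dw}{D_{\rm wl}}
\newcommand{\done}{\hfill$\blacksquare$}

\begin{document}

\title{Order-Optimal Multiplexing Gain of Linear Amplify-and-Forward Schemes
in Static Relay Networks with Many Multicast Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider multigroup multicasting through $L$ single-antenna
amplify-and-forward (AF) relays, with $m$ users per group, generic static
channels and global channel knowledge. With distributed relays, beamforming and
beamformed Alamouti coding support fewer than $1+\sqrt{L/m}$ interference-free
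streams. We determine how far arbitrary space-time schemes can go when all nodes
are linear and the number of groups is sufficiently large. The optimal sum
multiplexing gain is $\Theta(1+L/\kappa)$, where $\kappa$ is the least integer
with $\binom{L+\kappa-1}{\kappa}>m$. This order is the same whether or not the
relays share their signals, and whether or not complex conjugation is allowed.
For unicast traffic, distributed relays approach the cut-set bound $L$. For
$m=\lfloor L^\alpha\rfloor$ with $\alpha$ fixed, the optimum without conjugation
is $(1+o(1))L/(\lfloor\alpha\rfloor+1)$ as $L\to\infty$. The main tool lets a
generic network imitate a specially designed one up to a low-rank error. It uses
$(mL/\epsilon)^{O(mL)}$ groups for a relative loss $\epsilon$. For relays that
share their signals and polynomially bounded $m$, a second scheme attains gain
$\Omega(L^{1-\epsilon})$ with polynomially many groups.
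\end{abstract}

\begin{IEEEkeywords}
Amplify-and-forward, multigroup multicast, distributed relay network, MIMO relay
network, linear degrees of freedom, interference neutralization.
\end{IEEEkeywords}

%=====================================================================
\section{Introduction}

In a cloud relay network, many simple access points carry traffic between
devices that cannot hear each other. When the backhaul conveys the received
signals, the access points act as one MIMO relay. When it conveys only channel
state information (CSI), they form a distributed relay network. In both cases
amplify-and-forward (AF) processing is attractive because it is linear. A basic
design question is how much traffic a given number of AF relays can support as
the user population grows.

We study this question in the two-hop multigroup multicast model of Wu, So, Pan
and Ma \cite{WSPM}, with $L$ relays, $G$ groups, $m$ users per group and static
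channels. Those authors improved the beamformed (BF) AF scheme by letting the
relays apply the Alamouti code, and they analyzed the resulting beamformed
Alamouti (BFA) scheme by semidefinite relaxation. Their work shows that
space-time processing at the relays helps in large systems, but it does not say
how much such processing can ultimately deliver. Indeed, BF and BFA share a
limitation. To serve $G_0$ groups at once without interference, distributed
relays must cancel $mG_0(G_0-1)$ cross links with $L$ weights per beam. The
number of streams is therefore below $1+\sqrt{L/m}$, and it equals one once
$m\ge L$.

We show that, given enough groups, this square-root law is not a limit of linear
relaying, and we find the law that replaces it. Let $\kappa$ be the least degree
of a nonzero homogeneous polynomial that vanishes at $m$ generic points of
$\C^L$. For generic static channels, global CSI and sufficiently large $G$, the
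best sum multiplexing gain of schemes that are linear at every node has order
$1+L/\kappa$ (Theorem~\ref{thm:main}). Hence it is proportional to $L$ whenever
$m$ is bounded by a fixed power of $L$. For $m=1$ it tends to the cut-set bound
$L$ as $G$ grows. In the achieving scheme, each relay merely multiplies its own
input by a time-varying scalar. The converse covers MIMO relays, all block
lengths and the use of conjugation. The price is that our number of groups is
exponential in $mL\log(mL)$. For MIMO relays and polynomially bounded $m$, we
also obtain gain $\Omega(L^{1-\epsilon})$ with polynomially many groups
(Theorem~\ref{thm:poly}). All results concern the high-SNR limit.

The threshold $L\ge G_0(G_0-1)+1$ for unicast neutralization is due to Rankov
and Wittneben \cite{RW}; the threshold for multicast beamforming appears in
\cite{JC}. The unicast cut-set bound was attained in \cite{GJWJC} for two pairs
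and by Shomorony and Avestimehr \cite{SA} for any number. Their schemes need
either time-varying channels or nonlinear, number-theoretic alignment. Issa,
Fong and Avestimehr \cite{IFA} asked how much of this gain survives with linear
relays and static channels, and answered the question for two pairs and two
relays. To our knowledge, no fully linear scheme for generic static channels and
distributed single-antenna relays was known to exceed order $\sqrt L$. The second
hop of a MIMO relay network is a finite-state compound broadcast channel.
Weingarten, Shamai and Kramer \cite{WSK} conjectured that its multiplexing gain
collapses to one as the number of states grows. This was refuted by nonlinear
alignment in \cite{GJW,MA}. Our converse shows that the collapse does occur for
linear schemes on static channels, and our construction shows that it is very
slow.

Several ingredients are borrowed. Almost invariant sets of monomials originate
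with Cadambe and Jafar \cite{CJ}. Exchanging one Vandermonde matrix for another,
so that a channel looks like a more convenient one, is the central step of
\cite{SA}; see also the channel pairing of \cite{JCJ}. In \cite{SA} the exchange
runs over fading states and is carried out by the relays. Here it runs over
\emph{groups} and is absorbed into the precoders and receive filters, so no
fading is needed. Suh and Tse \cite{ST} used large user populations for
alignment in cellular networks. Our use of directional derivatives is related to
the private information retrieval scheme of \cite{WY}. Time-varying AF weights
appear in \cite{IFA,WLSM}.

Section~\ref{sec:model} sets up the model and reviews BF and BFA.
Section~\ref{sec:scheme} develops the new scheme and states the main theorem.
Section~\ref{sec:special} treats two special cases, Section~\ref{sec:num}
evaluates the bounds, and Section~\ref{sec:concl} concludes. The remaining proofs
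are in the Appendix.

We write $(\cdot)^T$ for the transpose, $(\cdot)^*$ for the entrywise conjugate
and $\odot$ for the entrywise product. We let $[R]=\{1,\dots,R\}$. The all-one
vector is $\bm 1$, the indicator vector of a set $A$ is $\bm 1_A$, and
$\bm\theta^A=\prod_{\ell\in A}\theta_\ell$. The directional derivative is
$\partial_{\bm\gamma}=\sum_\ell\gamma_\ell\,\partial/\partial\theta_\ell$. The
space of homogeneous polynomials of degree $j$ in $L$ complex variables is
$\Sp_j$, and
\begin{equation}\label{eq:h}
h_j=\dim\Sp_j=\binom{L+j-1}{j},\qquad \frac{h_{j+1}}{h_j}=1+\frac{L-1}{j+1}.
\end{equation}
A binomial coefficient with negative lower index is zero. ``Gaussian'' means
having independent $\mathcal{CN}(0,1)$ entries.

%=====================================================================
\section{System Model and the Beamformed AF Schemes}\label{sec:model}

There are $G$ sources, $L\ge2$ relays and $G$ groups of $m$ users. Every node
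has one antenna, all users in group $k$ want the message of source $k$, and there
are no direct links. The channel from source $k$ to the relays is
$\bm f_k=(f_k^\ell)\in\C^L$. The channel from the relays to user $(k,i)$ is
$\bm g_{k,i}=(g_{k,i}^\ell)\in\C^L$; this is the conjugate of the vector so named
in \cite{WSPM}. Channels are constant in time and known to the designer. We
collect the channels of group $k$ in
\[
\bm\xi_k=(\bm f_k,\bm g_{k,1},\dots,\bm g_{k,m})\in\C^p,\qquad p=(m+1)L .
\]
``Almost every network'' refers to Lebesgue measure on $\C^{pG}$, or equivalently
to Gaussian channels.

\subsection{Linear Space-Time AF Schemes}

A scheme uses $T$ slots on each hop. Source $k$ has symbols
$\bm s_k\in\C^{d_k}$ and sends $\bm B_k\bm s_k\in\C^T$. Omitting the additive
noise, the signals received by relay $\ell$, sent by relay $\ell$ and received by
user $(k,i)$ are
\begin{equation}\label{eq:model}
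\bm r_\ell=\sum_{k=1}^G f_k^\ell\bm B_k\bm s_k,\qquad
\bm x_\ell=\sum_{c=1}^L\bm V_{\ell c}\bm r_c,\qquad
\bm y_{k,i}=\sum_{\ell=1}^L g_{k,i}^\ell\bm x_\ell .
\end{equation}
In the \emph{MIMO relay network} the $T\times T$ matrices $\bm V_{\ell c}$ are
arbitrary. In the \emph{distributed relay network}, $\bm V_{\ell c}=\bm 0$ for
$c\ne\ell$. The scheme is \emph{interference-free} if there are filters
$\bm U_{k,i}$ such that $\bm U_{k,i}\bm y_{k,i}=\bm s_k$ for all users and all
symbol values.

We call such schemes \emph{linear}. In a \emph{widely linear} scheme,
$\bm s_k\in\mathbb R^{2d_k}$ and the maps $\bm B_k$, $\bm V_{\ell c}$ and
$\bm U_{k,i}$ need only be linear over $\mathbb R$. This larger class permits
conjugation and contains BFA.

\subsection{The Multiplexing Gain}

The \emph{gain} of an interference-free scheme is $\sum_kd_k/T$. This is the
usual notion of linear sum degrees of freedom; see, e.g., \cite{LTA}. If all
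power budgets are proportional to $\rho$, then after scaling the scheme gives
group $k$ the rate $(d_k/T)\log\rho-O(1)$ per slot. A scheme is \emph{fair} if
all $d_k$ are equal.

Let $\Dd(L,m)$ be the supremum of all $\delta$ with the following property: for
some $G$, almost every distributed relay network with $G$ groups has a fair,
interference-free linear scheme of gain at least $\delta$. The property then
holds for every larger number of groups, by serving all cyclic windows of $G$
groups in turn. Define $\Dm$ likewise for linear schemes with MIMO relays, and
$\Dw$ for widely linear schemes with MIMO relays. Serving one group at a time
gives gain one, so
\begin{equation}\label{eq:chain}
1\le\Dd\le\Dm\le\Dw .
\end{equation}
The value for widely linear schemes with distributed relays lies between $\Dd$
and $\Dw$.

\subsection{The Gain of the BF and BFA Schemes}

Call a random vector \emph{nondegenerate} if every nonzero complex polynomial is
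almost surely nonzero at it. If $\bm\xi$ is Gaussian, then $\bm\xi$, its
invertible affine images and the pair $(\bm\xi,\bm\xi^*)$ are nondegenerate. We
will repeatedly use the following standard fact.

\begin{Lemma}\label{lem:generic}
Let $\bm\xi_1,\dots,\bm\xi_Q$ be independent nondegenerate vectors, and let
$\pi_1,\dots,\pi_Q$ be linearly independent polynomials. Then the matrix
$[\pi_a(\bm\xi_b)]_{a,b}$ is almost surely nonsingular.
\end{Lemma}

\emph{Proof:} Expand the determinant along its last column. By induction on $Q$,
the coefficient of $\pi_Q(\bm\xi_Q)$ is almost surely nonzero. Conditionally on
$\bm\xi_1,\dots,\bm\xi_{Q-1}$, the determinant is thus a nonzero polynomial in
$\bm\xi_Q$. \done

In BFA, $T=d_k=2$. The relays apply a matrix $\bm A_1\in\C^{L\times L}$ to their
inputs and a matrix $\bm A_2$ to the conjugated inputs, in the Alamouti pattern.
Both matrices are diagonal for distributed relays, and BF is the case
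$\bm A_2=\bm 0$. Source $j$ reaches user $(k,i)$ through a real isometry of
$\C^2$ multiplied by
$(|\bm g_{k,i}^T\bm A_1\bm f_j|^2+|\bm g_{k,i}^T\bm A_2\bm f_j^*|^2)^{1/2}$
\cite{WSPM}. The familiar counts of \cite{RW,JC} therefore apply to BFA as well.

\begin{Prop}\label{prop:bf}
In almost every network, if BF or BFA serves $G_0$ groups without interference,
then $G_0<1+\sqrt{L/m}$ for distributed relays and $G_0<1+L/m$ for MIMO relays.
\end{Prop}

\emph{Proof:} The desired signal fills the receive space, so
$\bm g_{k,i}^T\bm A_1\bm f_j=\bm g_{k,i}^T\bm A_2\bm f_j^*=0$ for all served
$j\ne k$. Suppose the relays are distributed and $mG_0(G_0-1)\ge L$. Apply
Lemma~\ref{lem:generic} with one random vector per relay and with $L$ of the
monomials $g_{k,i}f_j$, $j\ne k$. It shows that the vectors
$\bm g_{k,i}\odot\bm f_j$ span $\C^L$. The same holds for
$\bm g_{k,i}\odot\bm f_j^*$. Hence $\bm A_1=\bm A_2=\bm 0$, a contradiction. For
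MIMO relays, one of $\bm A_1\bm f_j$ and $\bm A_2\bm f_j^*$ is nonzero. It is
annihilated by $m(G_0-1)$ generic vectors, so $m(G_0-1)<L$. \done

Time-sharing among sets of groups cannot raise the gain above these bounds.

%=====================================================================
\section{The Virtual-Network AF Scheme}\label{sec:scheme}

Interference would be easy to remove if we could choose how the channels of
different groups are related. We show that, with many groups, we may act as
though we had this choice, provided that each group is generic on its own.

\subsection{Scalar Schemes and Low-Rank Corrections}

A \emph{scalar scheme} is a linear scheme for distributed relays in which every
$d_k=1$ and every $\bm V_\ell:=\bm V_{\ell\ell}$ is diagonal. Let
$\bm B\in\C^{T\times G}$ have columns $\bm B_k$, and let
$\bm U_i\in\C^{G\times T}$ have rows $\bm U_{k,i}$. Put
\[
\bm F_\ell={\rm Diag}(f_1^\ell,\dots,f_G^\ell),\qquad
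\bm H_{i,\ell}={\rm Diag}(g_{1,i}^\ell,\dots,g_{G,i}^\ell).
\]
By \eqref{eq:model}, the filter outputs of the $i$th users of all groups form the
vector $\bm E_i\bm s$, where
\begin{equation}\label{eq:E}
\bm E_i=\sum_{\ell=1}^L\bm H_{i,\ell}\bm U_i\bm V_\ell\bm B\bm F_\ell .
\end{equation}
The scheme is interference-free when $\bm E_i=\bm I$ for all $i$. Note that
\emph{every} choice of $\bm B$ and $\bm U_i$ is admissible: a source uses only
its own column, and a user only its own row.

\begin{Lemma}\label{lem:repair}
Suppose that all channel coefficients to and from relay $1$ are nonzero, and let
$\bm\Delta\in\C^{G\times G}$ have rank at most $t$. By appending $t$ slots to a
scalar scheme, one can add $\bm\Delta$ to any chosen subset of
$\bm E_1,\dots,\bm E_m$ and leave the others unchanged.
\end{Lemma}

\emph{Proof:} It suffices to treat $\bm\Delta=\bm a\bm c^T$. In one new slot,
source $j$ sends $c_js_j/f_j^1$. Relay $1$ forwards with weight one and the other
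relays are silent. If $i$ is chosen, user $(k,i)$ multiplies its sample by
$a_k/g_{k,i}^1$ and adds the result to its output. \done

\subsection{Imitating a Virtual Network}

\begin{Def}
An \emph{$(N,T)$ template} is a random network with $N$ groups such that
\begin{itemize}
\item[i)] each of $\bm\xi_1,\dots,\bm\xi_N$ is nondegenerate;
\item[ii)] almost surely, the network has an interference-free scalar scheme with
$T$ slots.
\end{itemize}
The vectors $\bm\xi_1,\dots,\bm\xi_N$ may depend on one another in any way.
\end{Def}

\begin{Prop}\label{prop:transfer}
Suppose that an $(N,T)$ template exists. Let $q\ge1$ be an integer and
$G=N\binom{p+q}{p}$. Then almost every network with $G$ groups has an
interference-free scalar scheme with at most
\begin{equation}\label{eq:slots}
G\left(\frac TN+\frac{m(L+1)p}{p+q}\right)
\end{equation}
slots. In particular, $\Dd\ge N/T$.
\end{Prop}

\emph{Proof:} Let $Q=\binom{p+q}{p}$ be the number of monomials of degree at most
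$q$ in $p$ variables. Draw $Q$ independent copies of the template, and regard
them as one \emph{virtual} network with $L$ relays and groups
$(k,\nu)\in[N]\times[Q]$. We mark its channels with a tilde. Serving the copies
one after another gives a scalar scheme with $QT$ slots such that
\begin{equation}\label{eq:virtual}
\sum_{\ell=1}^L\tilde{\bm H}_{i,\ell}\bm X_{i,\ell}\tilde{\bm F}_\ell=\bm I
\quad\text{for all } i,\qquad
\bm X_{i,\ell}:=\tilde{\bm U}_i\bm V_\ell\tilde{\bm B}.
\end{equation}

Label the groups of the actual network by $[N]\times[Q]$ as well. For each $k$,
define the $Q\times Q$ matrices
\[
\bm\Gamma_k=\big[\bm\xi_{(k,\nu)}^{\bm\alpha}\big]_{\bm\alpha,\nu},\qquad
\tilde{\bm\Gamma}_k=\big[\tilde{\bm\xi}_{(k,\nu)}^{\bm\alpha}\big]_{\bm\alpha,\nu},
\]
whose rows are indexed by the exponents $\bm\alpha\in\mathbb Z_{\ge0}^p$ with
$|\bm\alpha|\le q$. For fixed $k$, the vectors $\tilde{\bm\xi}_{(k,\nu)}$ come
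from different copies, so they are independent and nondegenerate. By
Lemma~\ref{lem:generic}, we can fix a virtual network for which
\eqref{eq:virtual} holds and all $\tilde{\bm\Gamma}_k$ are nonsingular. For
almost every actual network, all $\bm\Gamma_k$ are nonsingular and all channel
coefficients are nonzero. Let $\bm\Gamma$ and $\tilde{\bm\Gamma}$ be the
block-diagonal matrices with these blocks, and put
$\bm\Pi=\tilde{\bm\Gamma}^{-1}\bm\Gamma$.

Let $\bm Z$ be any one of the $p$ matrices $\bm F_\ell$, $\bm H_{i,\ell}$. It
lists one coordinate, say the $c$th, of the vectors $\bm\xi_{(k,\nu)}$. Let
$\tilde{\bm Z}$ be its virtual counterpart, and let $\bm e_c$ be the $c$th unit
vector. If $|\bm\alpha|<q$, then row $(k,\bm\alpha)$ of $\bm\Gamma\bm Z$ equals
row $(k,\bm\alpha+\bm e_c)$ of $\bm\Gamma$. Likewise, row $(k,\bm\alpha)$ of
$\tilde{\bm\Gamma}\tilde{\bm Z}\bm\Pi$ equals row $(k,\bm\alpha+\bm e_c)$ of
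$\tilde{\bm\Gamma}\bm\Pi=\bm\Gamma$. Hence
$\tilde{\bm\Gamma}(\bm\Pi\bm Z-\tilde{\bm Z}\bm\Pi)$ vanishes outside the rows
with $|\bm\alpha|=q$. It follows that
\begin{equation}\label{eq:conj}
\bm\Pi\bm Z\bm\Pi^{-1}=\tilde{\bm Z}+\bm\Delta(\bm Z),
\end{equation}
where the columns of $\bm\Delta(\bm Z)$ lie in a subspace $\mathcal Y$ that does
not depend on $\bm Z$, with
\[
\dim\mathcal Y=N\binom{p+q-1}{q}=\frac{Gp}{p+q}.
\]

In the actual network, keep the relay weights $\bm V_\ell$ and use
$\bm B=\tilde{\bm B}\bm\Pi$ and $\bm U_i=\bm\Pi^{-1}\tilde{\bm U}_i$. By
\eqref{eq:E}, \eqref{eq:virtual} and \eqref{eq:conj},
\begin{align*}
\bm\Pi\bm E_i\bm\Pi^{-1}
&=\sum_\ell(\bm\Pi\bm H_{i,\ell}\bm\Pi^{-1})\,\bm X_{i,\ell}\,
  (\bm\Pi\bm F_\ell\bm\Pi^{-1})\\
&=\bm I+\sum_\ell\bm\Delta(\bm H_{i,\ell})\bm X_{i,\ell}\bm\Pi\bm F_\ell\bm\Pi^{-1}
  +\sum_\ell\tilde{\bm H}_{i,\ell}\bm X_{i,\ell}\bm\Delta(\bm F_\ell).
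\end{align*}
In the last line, the first sum has its columns in $\mathcal Y$, and each term of
the second sum has rank at most $\dim\mathcal Y$. Thus
${\rm rank}(\bm E_i-\bm I)\le(L+1)\dim\mathcal Y$. Applying
Lemma~\ref{lem:repair} once for each $i$ gives \eqref{eq:slots}. Letting
$q\to\infty$ gives $\Dd\ge N/T$. \done

\noindent{\it Remark 1:} The relay weights depend only on the virtual network, so
the relays need no CSI apart from a power normalization. To reach gain
$(1-\epsilon)N/T$ with $0<\epsilon<1$, it suffices to take
$q=\lceil pmL(L+1)/\epsilon\rceil$, because $N/T\le L$. The templates below have
$N\le L2^L$, which gives $G=(mL/\epsilon)^{O(mL)}$.

\subsection{A Template for Small Groups}

\begin{Prop}\label{prop:small}
If $m\le L$, there is an $(L-m+1,1)$ template.
\end{Prop}

\emph{Proof:} Put $N=L-m+1$. Let $\bm\phi_1,\dots,\bm\phi_L\in\C^L$ and the
scalars $\eta_{i,a}$ be independent and Gaussian. Let $\bm\psi_1,\dots,\bm\psi_L$
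be the dual basis, so that $\bm\psi_a^T\bm\phi_b=\delta_{ab}$. For $k\in[N]$, set
\[
\bm f_k=\bm\phi_k,\qquad
\bm g_{k,i}=\eta_{i,0}\bm\psi_k+\sum_{a=1}^{m-1}\eta_{i,a}\bm\psi_{N+a}.
\]
Then $\bm g_{k,i}^T\bm f_j=\eta_{i,0}\delta_{kj}$. One slot with unit relay
weights is therefore interference-free.

It remains to show that $\bm\xi_k$ is nondegenerate. Take any
$(\bm f,\bm g_1,\dots,\bm g_m)$ with linearly independent $\bm g_i$ and
$\bm g_1^T\bm f\ne0$. The span of the $\bm g_i$ has a basis
$\bm\psi_k,\bm\psi_{N+1},\dots,\bm\psi_L$ in which $\bm\psi_k^T\bm f=1$ and the
other vectors annihilate $\bm f$. Complete it to a basis of $\C^L$ by further
vectors that annihilate $\bm f$. The dual basis then has $\bm\phi_k=\bm f$. So
$\bm\xi_k$ is a rational function of the Gaussian parameters, and its image
contains an open set. Composing it with a nonzero polynomial gives a nonzero
rational function, which vanishes with probability zero. \done

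\subsection{A Template for Large Groups}

When $m\ge L$, the channels of one group span $\C^L$, and no nonzero beam avoids
that group. We instead encode the symbols in a polynomial $P$ and let relay
$\ell$ send $\partial P/\partial\theta_\ell$. A user with channel $\bm\gamma$
then learns $\partial_{\bm\gamma}P$. It can therefore compute
$P(\bm b)-P(\bm z)$ whenever $\bm b-\bm z=\bm\gamma$. We arrange that $P(\bm b)$
is essentially the desired symbol, and that only $m$ different points $\bm z$
occur in the whole network.

Fix integers $r\ge1$ and $R\ge2r$. Let
$e_r(\bm\theta)=\sum_{|A|=r}\bm\theta^A$ be the elementary symmetric polynomial
in $R$ variables. For each $r$-subset $J$ of $[R]$, put
\begin{equation}\label{eq:ub}
\bm u_J=\bm 1+\bm 1_J,\qquad \bm b_J=\beta\bm 1+\bm 1_J,\qquad
\beta=-\frac1{R-2r+3}.
\end{equation}
The following lemma is proved in Appendix~\ref{app:johnson}.

\begin{Lemma}\label{lem:johnson}
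The matrix $\bm\Lambda=[e_r(\bm u_J\odot\bm b_K)]_{K,J}$, indexed by the
$r$-subsets of $[R]$, satisfies ${\rm rank}(\bm\Lambda-\bm I)\le\binom{R}{r-2}$.
\end{Lemma}

\begin{Prop}\label{prop:large}
Let $L=R+n$, where $r,n\ge1$ and $R\ge2r$ are integers. For every $m$, there is
an $(N,T)$ template with
\[
N=n\binom Rr,\qquad T=n\binom{R+1}{r-1}+m .
\]
\end{Prop}

\emph{Proof:} Call the first $R$ relays \emph{main} and the last $n$
\emph{auxiliary}. Index the groups by pairs $(J,a)$, where $J$ is an $r$-subset
of $[R]$ and $a\in\mathbb Z_n$. Let $\zeta$ be a primitive $n$th root of unity,
and put $\bm\zeta_a=(\zeta^{a\nu})_{\nu\in[n]}$. Draw independent Gaussian
vectors $\bm\phi,\bm z_1,\dots,\bm z_m\in\C^R$ and
$\bm\psi,\bm\chi_1,\dots,\bm\chi_m\in\C^n$, and set
\[
\bm f_{(J,a)}=\begin{bmatrix}\bm\phi\odot\bm u_J\\ \bm\psi\odot\bm\zeta_a\end{bmatrix},
\qquad
\bm g_{(J,a),i}=\begin{bmatrix}\bm b_J-\bm z_i\\ \bm\chi_i\odot\bm\zeta_{-a}\end{bmatrix}.
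\]
Each $\bm\xi_{(J,a)}$ is an invertible affine image of a Gaussian vector, so it
is nondegenerate. Given the symbols $s_{J,a}$, define
\[
P_a(\bm\theta)=\sum_Js_{J,a}\,e_r(\bm u_J\odot\bm\theta)
=\sum_{|A|=r}c_{A,a}\bm\theta^A,\qquad
c_{A,a}=\sum_J\bm u_J^As_{J,a}.
\]
The scheme has three phases. Nodes that are not mentioned in a slot are silent.

\emph{Phase 1.} Use one slot for each pair $(A,a)$ with $A\subset[R]$ and
$|A|=r-1$. For every $J$, source $(J,a)$ sends $\bm u_J^As_{J,a}$. Each main
relay $\ell\notin A$ receives $\phi_\ell\,c_{A\cup\{\ell\},a}$ and applies the
weight $1/\phi_\ell$. With $\bm\gamma=\bm b_K-\bm z_i$, user $i$ of group $(K,a)$
receives $\sum_{\ell\in[R]\setminus A}\gamma_\ell\,c_{A\cup\{\ell\},a}$. This is
the coefficient of $\bm\theta^A$ in $\partial_{\bm\gamma}P_a$. The user thus
obtains all coefficients of $\partial_{\bm\gamma}P_a$, and it forms the linear
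combination of them given by
\begin{equation}\label{eq:line}
\int_0^1(\partial_{\bm\gamma}P_a)(\bm z_i+\tau\bm\gamma)\,d\tau
=P_a(\bm b_K)-P_a(\bm z_i).
\end{equation}

\emph{Phase 2.} Use one slot for each $i\in[m]$. Every source $(J,a')$ sends
$e_r(\bm u_J\odot\bm z_i)s_{J,a'}$, and auxiliary relay $\nu$ applies the weight
$1/(n\psi_\nu\chi_{i,\nu})$. User $i$ of group $(K,a)$ receives
\[
\frac1n\sum_{\nu=1}^n\sum_{a'\in\mathbb Z_n}\zeta^{(a'-a)\nu}P_{a'}(\bm z_i)
=P_a(\bm z_i).
\]
Adding this to \eqref{eq:line} gives $P_a(\bm b_K)=\sum_J\Lambda_{K,J}s_{J,a}$.

\emph{Phase 3.} We now have $\bm E_i=\bm I_n\otimes\bm\Lambda$ for every $i$. By
Lemmas~\ref{lem:repair} and~\ref{lem:johnson}, another $n\binom R{r-2}$ slots
turn all of these matrices into $\bm I$ simultaneously.

The total number of slots is $n\binom R{r-1}+m+n\binom R{r-2}=T$. \done

\subsection{Bounds on the Multiplexing Gain}

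We can now address three questions about networks with many groups.
\begin{itemize}
\item[1)] Can linear AF reach the cut-set bound on static channels?
\item[2)] How does the best gain depend on the group size?
\item[3)] How much is gained by sharing signals among relays, or by conjugation?
\end{itemize}
The answers are governed by
\[
\kappa=\kappa(L,m)=\min\{j\ge1:\ h_j>m\}.
\]

\begin{Theorem}\label{thm:main}
Let $L\ge2$ and $m\ge1$. The many-group gains $\Dd\le\Dm\le\Dw$ for generic
static channels, defined in Section~\ref{sec:model}, satisfy the following.
\begin{itemize}
\item[a)] $L-m+1\le\Dd\le\Dw\le L$. In particular, all three gains equal $L$ when
$m=1$.
\item[b)] There is an absolute constant $c>0$ such that
\[
c\left(1+\frac L\kappa\right)\le\Dd\le\Dw\le10\left(1+\frac L\kappa\right).
\]
\item[c)] We always have $\Dm\le1+(L-1)/\kappa$. Along any sequence of pairs
$(L,m)$ with $L/\kappa\to\infty$,
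\[
\Dd\ge(1-o(1))\frac{L}{\kappa+1}.
\]
If in addition $m/h_\kappa\to0$, then both $\Dd$ and $\Dm$ equal
$(1+o(1))L/\kappa$.
\end{itemize}
The lower bounds are achieved by scalar schemes. The upper bounds hold, in almost
every network, for every $G$ and $T$ and without the fairness requirement.
\end{Theorem}

The proof is in Appendix~\ref{app:main}. Part a) improves the order $\sqrt L$ of
Proposition~\ref{prop:bf} to $L$, which no scheme can exceed, linear or not.
Part b) shows that signal sharing and conjugation together are worth at most a
constant factor. It also shows that large groups are cheap. By \eqref{eq:h},
$h_j\ge2^j$ for $j\le L-1$, so $\kappa\le1+\log_2m$ whenever $m<2^{L-1}$. In this
range the gain is $\Omega(L/\log 2m)$, whereas BF and BFA are reduced to a single
stream already at $m=L$.

\noindent{\it Remark 2:} The upper bounds use only the second hop. They therefore
also apply to linear precoding for the static compound broadcast channel with $L$
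antennas and $m$ states per receiver. Lemma~\ref{lem:converse} in the Appendix
gives $\Dw\to1$ as $m\to\infty$ with $L$ fixed. In contrast, nonlinear alignment
achieves $LG/(L+G-1)$ on almost every real compound channel, for every finite $m$
\cite{GJW,MA}.

%=====================================================================
\section{Special Cases with Polynomial Group Sizes}\label{sec:special}

\subsection{The Leading Constant}

\begin{Cor}\label{cor:stairs}
Fix $\alpha\ge0$ and let $m=\lfloor L^\alpha\rfloor$. As $L\to\infty$,
\[
\Dd\sim\Dm\sim\frac{L}{\lfloor\alpha\rfloor+1},\qquad
\Dw\le(1+o(1))\frac{L}{\lfloor\alpha/2\rfloor+1}.
\]
\end{Cor}

\emph{Proof:} We have $L^j/j!\le h_j\le L^j$. Hence
$\kappa=\lfloor\alpha\rfloor+1$ for large $L$ and $m/h_\kappa\to0$, so
Theorem~\ref{thm:main}c) applies. For the last bound, use
Lemma~\ref{lem:converse}b) with $j=\lfloor\alpha/2\rfloor$. \done

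Thus the gain per relay falls in the steps $1,\frac12,\frac13,\dots$ as $\alpha$
passes the integers. In this regime, sharing signals does not change the leading
term for linear schemes, and conjugation can at most double it.

\subsection{MIMO Relay Networks with Polynomially Many Groups}

With a MIMO relay, the derivative idea can be used directly, without a virtual
network.

\begin{Theorem}\label{thm:poly}
Let $r,t\ge1$ be integers with $Gm\le h_t$. Almost every MIMO relay network with
$G$ groups has a fair, interference-free linear scheme with
\[
d_k=h_r,\qquad T=Gh_{r-1}+h_{r+t}.
\]
Consequently, fix $\alpha\ge0$ and $\epsilon\in(0,1)$, and let $m\le L^\alpha$.
As $L\to\infty$, gain $\Omega(L^{1-\epsilon})$ is achievable with at most
$L^{\lceil(\alpha+1)/\epsilon\rceil}$ groups.
\end{Theorem}

\emph{Proof:} On the first hop, list the $Gh_r$ symbols source by source and
assign them cyclically to the $T$ slots. We have $h_r\le T$ and
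$Gh_r\le LGh_{r-1}\le LT$. So each slot carries at most $L$ symbols, all from
different sources, and the MIMO relay recovers them linearly.

Identify $\bm s_k$ with a polynomial $v_k\in\Sp_r$. By Lemma~\ref{lem:generic},
there are $\pi_k\in\Sp_t$ with $\pi_k(\bm g_{j,i})=\delta_{jk}$ for all $j$ and
$i$. For each $k$, use $h_{r-1}$ slots in which relay $\ell$ sends the
coefficients of $\partial v_k/\partial\theta_\ell$. Then use $h_{r+t}$ slots in
which relay $1$ sends the coefficients of $F=\sum_k\pi_kv_k$. A user with channel
$\bm g$ now knows $F$ and every $\partial_{\bm g}v_k$. By the Leibniz rule,
\[
\partial_{\bm g}^tF=t!\sum_k\pi_k(\bm g)\,v_k
+\sum_k\sum_{a=1}^t\binom ta(\partial_{\bm g}^{t-a}\pi_k)\,
\partial_{\bm g}^{a-1}(\partial_{\bm g}v_k).
\]
The user can compute the left side and the double sum linearly from its samples.
If it belongs to group $j$, their difference is $t!\,v_j$.

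For the last claim, take $t=\lceil(\alpha+1)/\epsilon\rceil$,
$r=\lceil L^\epsilon\rceil$ and $G=\lfloor h_t/m\rfloor$. For large $L$ we have
$L^{t-\alpha}/(2\,t!)\le G\le L^t$. Also, \eqref{eq:h} gives
$h_{r+t}/h_r\le(2L^{1-\epsilon})^t$. The reciprocal of the gain is therefore
\[
\frac{r}{L+r-1}+\frac{h_{r+t}}{Gh_r}
\le2L^{\epsilon-1}+2^{t+1}t!\,L^{\alpha-\epsilon t}=O(L^{\epsilon-1}),
\]
as claimed. \done

\noindent{\it Remark 3:} With this choice of parameters the number of groups is
polynomial in $L$, but the block length is not.

%=====================================================================
\section{Numerical Examples}\label{sec:num}

Table~\ref{tab:num} evaluates the bounds for $L=1000$. The entries are limits for
large $G$ and high SNR, not simulation results. The BF/BFA columns use the
conditions $mG_0(G_0-1)<L$ and $m(G_0-1)<L$ from the proof of
Proposition~\ref{prop:bf}. The first two lower bounds come from
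Proposition~\ref{prop:small}. The last two come from Proposition~\ref{prop:large}
with $(r,n)=(2,100)$ and $(3,50)$, rounded down.

\begin{table}[ht]
\caption{Sum Multiplexing Gain with $L=1000$ Relays}
\label{tab:num}
\centering
\begin{tabular}{c|c||c|c||c|c}
$m$ & $\kappa$ & BF/BFA, distributed & BF/BFA, MIMO & $\Dd$ & $\Dm$\\
\hline
$1$    & $1$ & $\le32$ & $\le1000$ & $1000$   & $1000$\\
$10^2$ & $1$ & $\le3$  & $\le10$   & $\ge901$ & $\le1000$\\
$10^4$ & $2$ & $1$     & $1$       & $\ge404$ & $\le500.5$\\
$10^6$ & $3$ & $1$     & $1$       & $\ge301$ & $\le334$
\end{tabular}
\end{table}

%=====================================================================
\section{Conclusions}\label{sec:concl}

For generic static two-hop networks with sufficiently many groups, the optimal
multiplexing gain of linear and widely linear AF schemes has order $1+L/\kappa$,
and in the unicast case it tends to $L$. The differences among the channels of
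many groups do the work for which earlier linear schemes needed fading.

Three questions remain open. The first is whether distributed relays can obtain a
nearly linear gain with polynomially many groups. The second is the leading
constant when conjugation is allowed. The third is the behavior at finite SNR and
with imperfect CSI, since we have not bounded the noise amplification of the
schemes.

%=====================================================================
\appendices

\section{Proof of Lemma~\ref{lem:johnson}}\label{app:johnson}

Let $t=|J\cap K|$. By \eqref{eq:ub}, the entries of $\bm u_J\odot\bm b_K$ equal
$2(1+\beta)$ on $J\cap K$, $2\beta$ on $J\setminus K$, $1+\beta$ on
$K\setminus J$, and $\beta$ on the remaining $R-2r+t$ coordinates. Put
$\mu(x)=(1+2\beta x)(1+(1+\beta)x)$, and observe that
\[
(1+2(1+\beta)x)(1+\beta x)=\mu(x)+x .
\]
Hence $\Lambda_{K,J}$ is the coefficient of $x^r$ in
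\[
(1+\beta x)^{R-2r}(\mu(x)+x)^t\mu(x)^{r-t}
=\sum_{a=0}^r\binom ta x^a\mu(x)^{r-a}(1+\beta x)^{R-2r}.
\]
That is, $\Lambda_{K,J}=\sum_{a=0}^r\lambda_a\binom ta$, where $\lambda_a$ is the
coefficient of $x^{r-a}$ in $\mu(x)^{r-a}(1+\beta x)^{R-2r}$. In particular,
\[
\lambda_r=1,\qquad \lambda_{r-1}=1+3\beta+(R-2r)\beta=0 .
\]
Since $\binom tr=\delta_{JK}$, this proves the lemma for $r=1$.

For $r\ge2$, we use the standard inclusion-vector argument (cf.\ \cite{FW}). For
$C\subset[R]$, let $\bm\iota_C$ be the vector whose $J$th entry is $1$ if
$C\subset J$ and $0$ otherwise. Then
\[
\bm\Lambda-\bm I=\sum_{|C|\le r-2}\lambda_{|C|}\,\bm\iota_C\bm\iota_C^T .
\]
For $|C|\le r-2$, the sum of $\bm\iota_{C'}$ over all $(r-2)$-subsets
$C'\supset C$ equals $\binom{r-|C|}{2}\bm\iota_C$. So the columns of
$\bm\Lambda-\bm I$ lie in the span of $\binom R{r-2}$ vectors. \done

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

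Step 1 proves a general converse and Step 2 derives the upper bounds from it.
Steps 3 and 4 derive the lower bounds from the templates.

\emph{Step 1:} We compare the dimensions of two spaces of polynomial vectors.

\begin{Lemma}\label{lem:converse}
Let $j\ge0$ be an integer. In almost every MIMO relay network, with any number of
groups, the following hold.
\begin{itemize}
\item[a)] If $h_j\le m$, every interference-free linear scheme has gain at most
$h_{j+1}/h_j$.
\item[b)] If $h_j^2\le m$, every interference-free widely linear scheme has gain
at most $h_{j+1}/h_j$.
\end{itemize}
\end{Lemma}

\emph{Proof:} Let $d=\sum_kd_k$, and stack all symbols in a vector $\bm s$.

a) By Lemma~\ref{lem:generic}, we may assume that no nonzero element of $\Sp_j$
vanishes at all of $\bm g_{k,1},\dots,\bm g_{k,m}$, for any $k$. This condition
does not involve the scheme. Write $\bm x_\ell=\bm W_\ell\bm s$ with
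$\bm W_\ell\in\C^{T\times d}$, and put
$\bm W(\bm\theta)=\sum_\ell\theta_\ell\bm W_\ell$. Interference-freeness says
that $\bm U_{k,i}\bm W(\bm g_{k,i})$ is the matrix that extracts the $k$th block
of $\bm s$. Consider the linear map
\[
\Sp_j^{\,d}\to\Sp_{j+1}^{\,T},\qquad
\bm v(\bm\theta)\mapsto\bm W(\bm\theta)\bm v(\bm\theta).
\]
Suppose that $\bm v$ is in its kernel. Evaluating at $\bm g_{k,i}$ and applying
$\bm U_{k,i}$ shows that the $k$th block of $\bm v$ vanishes at $\bm g_{k,i}$.
This holds for all $i$, so the block is zero. The map is therefore injective, and
$dh_j\le Th_{j+1}$.

b) Now $\bm s\in\mathbb R^{2d}$ and $\bm W_\ell\in\C^{T\times2d}$. Put
$\bar{\bm W}(\bm\theta')=\sum_\ell\theta'_\ell\bm W_\ell^*$, where $\bm\theta'$
is a second set of variables. A real-linear filter with real output has the form
$\bm y\mapsto\bm U\bm y+\bm U^*\bm y^*$. Thus, for each user, there is a complex
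matrix $\bm U$ such that
\[
\bm U\bm W(\bm g_{k,i})+\bm U^*\bar{\bm W}(\bm g_{k,i}^*)
\]
extracts the $k$th block of every real vector, and hence of every complex vector.

Let $\Sp_{a,b}$ be the space of polynomials that are homogeneous of degree $a$ in
$\bm\theta$ and of degree $b$ in $\bm\theta'$. Its dimension is $h_ah_b$.
Consider
\[
\Sp_{j,j}^{\,2d}\to\Sp_{j+1,j}^{\,T}\oplus\Sp_{j,j+1}^{\,T},\qquad
\bm v\mapsto\big(\bm W(\bm\theta)\bm v,\ \bar{\bm W}(\bm\theta')\bm v\big).
\]
If $\bm v$ is in the kernel, its $k$th block vanishes at the $m$ points
$(\bm g_{k,i},\bm g_{k,i}^*)$. These points are independent and nondegenerate,
and $m\ge h_j^2$. By Lemma~\ref{lem:generic}, almost surely no nonzero element of
$\Sp_{j,j}$ vanishes at all of them. So the map is injective, and
$2dh_j^2\le2Th_jh_{j+1}$. \done

\emph{Step 2:} Lemma~\ref{lem:converse}b) with $j=0$ gives $\Dw\le L$. Since
$h_{\kappa-1}\le m$, Lemma~\ref{lem:converse}a) and \eqref{eq:h} give
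$\Dm\le1+(L-1)/\kappa$.

For the upper bound in part b) of the theorem, let
$j=\lfloor\min\{(\kappa-1)/3,\,(L-1)/9\}\rfloor$. A monomial of degree $2j$ is an
ordered product of two monomials of degree $j$ in at most $\binom{2j}{j}\le4^j$
ways. Moreover, \eqref{eq:h} gives $h_a\ge4h_{a-1}$ for $1\le a\le3j$. Therefore
\[
h_j^2\le4^jh_{2j}\le h_{3j}\le h_{\kappa-1}\le m .
\]
Since $j+1\ge\min\{\kappa/3,L/9\}$, Lemma~\ref{lem:converse}b) yields
\[
\Dw\le1+\max\{3L/\kappa,\,9\}\le10(1+L/\kappa).
\]

\emph{Step 3:} We prove the lower bounds in part c). By
Propositions~\ref{prop:transfer} and~\ref{prop:large}, whenever $r,n\ge1$ and
$R=L-n\ge2r$,
\begin{equation}\label{eq:lower}
\frac1{\Dd}\le\frac{r(R+1)}{(R-r+1)(R-r+2)}+\frac{m}{n\binom Rr}.
\end{equation}
Consider a sequence with $L/\kappa\to\infty$. Fix $\delta\in(0,1/2)$ and take
$n=\lceil\delta L\rceil$. If $r\le2\kappa$ and $m/\binom Rr\to0$, then the first
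term in \eqref{eq:lower} is $(1+o(1))r/((1-\delta)L)$ and the second is $o(1/L)$.
In that case,
\begin{equation}\label{eq:asym}
\Dd\ge(1-\delta-o(1))\,L/r .
\end{equation}

First choose $r=\lceil(1+\delta)\kappa\rceil\le2\kappa$. Eventually $R\ge L/4$
and $L\ge8\kappa$, and then
\[
\binom Rr\ge\Big(\frac Rr\Big)^r\ge\Big(\frac L{8\kappa}\Big)^{(1+\delta)\kappa},
\qquad
m<h_\kappa\le\Big(\frac{2eL}{\kappa}\Big)^\kappa .
\]
It follows that $m/\binom Rr\le\big(128e\,(\kappa/L)^\delta\big)^\kappa\to0$.
Since $r\le(1+\delta)(\kappa+1)$ and $\delta$ is arbitrary, \eqref{eq:asym} gives
$\Dd\ge(1-o(1))L/(\kappa+1)$.

Now assume also that $m/h_\kappa\to0$. We claim that $\Dd\ge(1-o(1))L/\kappa$. By
passing to subsequences, we may suppose that $\kappa\to\infty$ or that $\kappa$
is constant. In the first case the claim follows from the bound just proved. In
the second case choose $r=\kappa$. Then
$h_\kappa/\binom R\kappa\to(1-\delta)^{-\kappa}$, so $m/\binom Rr\to0$, and
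\eqref{eq:asym} gives the claim. Together with Step 2 and \eqref{eq:chain}, this
proves part c).

\emph{Step 4:} For $m\le L$, Propositions~\ref{prop:transfer}
and~\ref{prop:small} give $\Dd\ge L-m+1$. For $m>L$ this bound is trivial. This
proves part a).

Step 3 applies to every sequence with $L/\kappa\to\infty$. Hence there is an
absolute constant $C_0\ge1$ such that $L/\kappa\ge C_0$ implies
\[
\Dd\ge\frac{L}{2(\kappa+1)}\ge\frac18\Big(1+\frac L\kappa\Big).
\]
If $L/\kappa<C_0$, then $\Dd\ge1\ge(1+L/\kappa)/(1+C_0)$. This proves part b)
with $c=\min\{1/8,\,1/(1+C_0)\}$, and completes the proof of
Theorem~\ref{thm:main}. \done

%=====================================================================
\end{document}
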